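# The price of seeing the sickest first in community-based chronic care

Claude

*Autonomous unpublished manuscript*

This paper studies how much health a chronic care program gives up by always seeing its sicker patients first. We use the capacity allocation model of Deo et al. (2013), in which identical patients deteriorate between visits and are diagnosed only when treated. Priority to the sicker patient is known to be optimal there when treatment is perfect. We determine its worst-case cost when treatment is imperfect. Our results concern progressive, stochastically monotone diseases in a large, initially untreated population over a long horizon, with the provider controlling admissions. Let $r$ be the number of distinct responses to treatment, which is at most the number of health states. We prove that a provider who applies the sickest-first rule within each of at most two patient panels can asymptotically secure a fraction $1/r$ of the optimal health gain. A single panel secures $1/(r+1)$, and approaches $1/r$ as capacity becomes scarce. The same guarantees hold for protocols with only two recall intervals. The fraction $1/r$ is best possible for every $r$ and any number of panels, so four health states already allow a loss approaching one half. In contrast, the myopic heuristic secures no positive fraction, even when $r=2$.

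Key words: capacity allocation, chronic disease, sickest first, price of fairness, restless bandits

---

## 1. Introduction

A clinic with too few appointments must decide who waits. A familiar answer is that the sicker patient goes first (Persad et al. 2009). The rule is easy to defend to patients, but it looks at need and ignores benefit. In chronic care, where patients return many times, each decision also changes who will be sick later. In this paper, we ask how much health the rule can cost over time.

Deo et al. (2013) provide a setting in which this question is precise. They describe each patient by a probability distribution over health states and compare patients by stochastic dominance. Their Theorem 2 shows that, if progression preserves this order and treatment always restores the best state, it is optimal never to pass over a sicker patient.[^1] The treatment matrices they estimate are far from perfect, and the theorem does not say what obeying it would then cost.

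We make three contributions. First, we prove a guarantee for every progressive, stochastically monotone model, however weak the treatment. Let $r$ count the distinct distributions of health that can follow a visit. Consider a large, initially untreated population, a long horizon, and a provider who controls admissions and may divide patients into two panels. Then some sickest-first policy asymptotically secures $1/r$ of the optimal gain. Perfect treatment is the case $r=1$. The same guarantee is achieved by recalling patients above a health target after a fixed interval and all other patients in the next period.

Second, we show that $1/r$ is exact. The matching instances have $2r$ states. The bound covers all sickest-first policies, including randomized and history-dependent ones, and all fixed duration policies that recall sicker patients sooner.

Third, we identify two ways to lose the guarantee altogether, even when $r=2$: forcing the whole population into one panel with no control of admissions, and ranking patients by the myopic index.

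The scheduling practices we study are described in §2 and related work in §3. The model is in §4. We establish the guarantee and its tightness in §5, and treat admissions and the myopic policy in §6. Limitations and open questions are in §7. All proofs are in the Appendix.

[^1]: Theorem, section and table numbers refer to the manuscript version of Deo et al. (2013), titled *Improving access to community-based chronic care through improved capacity allocation*.

## 2. Priority to the sickest in community-based programs

Priority to the sickest takes two forms in Deo et al. (2013). One is the scheduler's rule of their Theorem 2, which compares patients on the day the slots are filled. The other is the physician's rule used by the Mobile C.A.R.E. Foundation (MCF), the asthma program they study. There, a child found controlled is due back in three months and any other child in one month. Overdue patients rank ahead of those newly due, and new patients rank last.

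The two forms differ, because a patient with a good diagnosis long ago may now be sicker than one with a poor diagnosis last month. We analyze both and find that they have the same worst-case price. In each case, the priority applies to patients already admitted, and the provider chooses when to admit more.

## 3. Literature review

Our work draws on three streams.

**Chronic care literature.** The closest work is Deo et al. (2013). Their optimality results concern two health states or perfect treatment, and they evaluate other cases numerically. Adelman et al. (2026) develop a forward-looking index for population health and report gains over a myopic benchmark. Lotfibagha et al. (2026) compute follow-up intervals for diabetes. To our knowledge, the worst-case loss from sickest-first scheduling in this model has not been determined.

**Restless bandit literature.** Myopic policies are optimal for certain two-state arms (Ahmad et al. 2009). For arms observed only when played, indexability is known under various conditions for two states (Mate et al. 2020, Niño-Mora and Pellitero García 2026), for restarts (Akbarzadeh and Mahajan 2024) and for three states (Meshram et al. 2026). Suitable priority policies are asymptotically optimal under a global attractor condition (Weber and Weiss 1990, Verloop 2016), but their ranking need not agree with sickness. Index policies can also perform poorly (Ghosh et al. 2022).

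Guha et al. (2010) give a 2-approximation for a class they call monotone bandits, with no restriction on who is served first. We borrow the relaxation of Whittle (1988) and, as Guha et al. do, use dual variables as potentials. Our new step divides the wait between two visits into at most $r$ pieces, each of which a sickest-first protocol can imitate.

**Price of fairness literature.** Measuring a fairness rule by its worst-case efficiency loss follows Bertsimas et al. (2011), whose bounds for static allocation were sharpened by Cao et al. (2023). Wu et al. (2025) compare priority to the worst-off with utilitarian policies in a dynamic model of observed welfare. In our setting health is hidden between visits, and the price depends on the treatment rather than on the number of patients.

## 4. Model

### 4.1. Disease progression and treatment

There are $I$ independent, identical patients, $T$ periods and $C$ slots per period. Health states run from $0$ (best) to $K$ (worst), with quality of life (QoL) scores $b_0\ge\dots\ge b_K=0$. In each period:

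- QoL is collected.
- At most $C$ patients are scheduled (none in Period $T$).
- Each scheduled patient's state is diagnosed and then changes according to the treatment matrix $\mathcal Q$.
- Every patient's state changes according to the progression matrix $\mathcal P$.

All patients start in state $K$, which under Assumption 1 below is the steady state of an untreated community. The *gain* of a policy is its expected total QoL, without discounting. Scheduling nobody gains zero, so this is the net benefit used by Deo et al. (2013, §8.2). We write $\mathrm{OPT}$ for the largest gain of any policy.

### 4.2. Information vectors

Let $e_h$ be the unit row vector of state $h$, and define
$$\gamma_h=e_h\mathcal Q\mathcal P,\qquad \gamma_{h,n}=\gamma_h\mathcal P^{\,n-1}\quad(n\ge1).$$
A patient last diagnosed in state $h$ who has since waited $n$ periods has *information vector* $\gamma_{h,n}$. This is the distribution of her state given the provider's history. The expected QoL of a vector $\pi$ is $\phi(\pi)=\sum_k\pi(k)b_k$.

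We write $\pi\preceq\pi'$ if $\pi f\le\pi'f$ for every nondecreasing column vector $f$. If also $\pi\ne\pi'$, then $\pi'$ is *strictly sicker*.

**ASSUMPTION 1.** *(i) $\mathcal P$ is upper triangular, with $p_{kk}<1$ for $k<K$. (ii) $\pi\preceq\pi'$ implies $\pi\mathcal P\preceq\pi'\mathcal P$. (iii) $\gamma_0\preceq\gamma_1\preceq\dots\preceq\gamma_K$.*

Part (i) says that the disease is progressive. Parts (ii) and (iii) are the hypotheses of Proposition 2 of Deo et al. (2013). Under Assumption 1, $\gamma_{h,n}$ is nondecreasing in both $h$ and $n$, and $\phi(\gamma_{h,n})\to0$ geometrically as $n\to\infty$.

The *number of treatment responses* $r$ is the number of distinct vectors among $\gamma_0,\dots,\gamma_K$. It is at most the number of distinct rows of $\mathcal Q$.

### 4.3. Capacity allocation

Before Period 1, the provider divides the patients into one or more *panels*. Each panel receives a fixed number of slots per period, with at most $C$ in total. Slots may be left idle. The provider chooses when, if ever, to *admit* a patient by giving her a first visit. From then on she is a *returning* patient and cannot be discharged.

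A policy is **sickest-first** if it never schedules a patient while leaving unscheduled a strictly sicker returning patient of the same panel.

A *recall table* $d$ gives a positive integer $d(h)$ for each diagnosis $h$. A patient diagnosed in state $h$ falls due $d(h)$ periods later. In a **fixed duration policy**, each panel has a table and serves its due patients in order of due date. Remaining slots may be used for admissions. The policy is *sicker-sooner* if its tables are nonincreasing in $h$. A *two-interval* table has $d(h)=L$ for $h\le k$ and $d(h)=1$ for $h>k$. MCF's table has this form, with $k=0$ and $L=3$.

Consider a single admitted patient who is always seen exactly when due. Let $G(d)$ be her long-run expected QoL per period and $\ell(d)>0$ her long-run expected number of visits per period. Her last diagnosis and her wait form a finite Markov chain. Her expected totals over $t$ periods are therefore $G(d)t+O(1)$ and $\ell(d)t+O(1)$.

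Finally, fix a capacity ratio $\rho\in(0,1)$. A statement holds *in large systems* if, for some constant $A$, it holds whenever
$$T\ge A,\qquad I\ge A\log T,\qquad C=\lfloor\rho I\rfloor .$$
The constant may depend on the model, on $\rho$ and on the tolerance in the statement.

## 5. Analysis of sickest-first policies

### 5.1. A guarantee for every monotone model

We may assume that a patient who is seen in every period can reach state $0$ from state $K$, since better states that cannot be reached play no role (Lemma 1).

Define the *level* of $\pi=\gamma_{h,n}$ as
$$\operatorname{lev}(\pi)=\max\{k:\gamma_k\preceq\pi\}.$$
This is the worst diagnosis after which a patient treated in the previous period would be at least as healthy as $\pi$. The level of $\gamma_{h,n}$ is at least $h$ and is nondecreasing in $n$. It belongs to the $r$-element set
$$\mathcal K=\{k: k=K\text{ or }\gamma_k\neq\gamma_{k+1}\}.$$

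Call a pair $(k,L)$ *admissible* if $\operatorname{lev}(\gamma_{k,L})=k$. Each admissible pair whose vector $\sigma=\gamma_{k,L}$ has $\phi(\sigma)>0$ yields two tables. One is the two-interval table with parameters $k$ and $L$. The other is the *reference table*
$$d_\sigma(h)=\begin{cases}\max\{n:\gamma_{h,n}\preceq\sigma\},&h\le k,\\ 1,&h>k.\end{cases}\tag{1}$$
It recalls a patient who met the target $k$ in the last period in which she is still at least as healthy as $\sigma$. The maximum in (1) is at least $L$, and it is finite because $\phi(\sigma)>0$.

Reference tables respect the sickest-first rule.

**PROPOSITION 1.** *Under Assumption 1, let $d$ be a reference table. If $n<d(h)$, then $\gamma_{h',d(h')}\not\preceq\gamma_{h,n}$ for every diagnosis $h'$.*

The next proposition is the main step. Suppose that we charge $\mu$ for a period with a visit and $g$ for a period without one. If none of our tables earns more than it is charged, then no policy does once the visit charge is multiplied by $r$.

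**PROPOSITION 2.** *Under Assumption 1, let $\mathcal F$ be either of the two families of tables just defined. Suppose that $\mu\ge g>0$ and*
$$G(d)\le\mu\,\ell(d)+g\,(1-\ell(d))\qquad\text{for all }d\in\mathcal F.\tag{2}$$
*Then for all $I$, $T$ and $C\le I$,*
$$\mathrm{OPT}\le\big(r\mu C+g(I-C)\big)T+\mu BI,$$
*where $B$ depends only on $\mathcal P$ and $\mathcal Q$.*

To see the idea, cut the wait between two visits into pieces of constant level. During a piece of level $k$, the patient does no better than one just treated after diagnosis $k$. A table with target $k$ can repeat that piece. After a setback, it regains the target in the fewest expected visits by seeing the patient in every period. Each visit of the original policy is thus charged at most once for each of the $r$ levels.

**THEOREM 1.** *Let Assumption 1 hold, and fix $\rho\in(0,1)$ and $\varepsilon>0$. In large systems:*

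1. *Some sickest-first policy with at most two panels gains at least $(1/r-\varepsilon)\,\mathrm{OPT}$.*
2. *Some sickest-first policy with one panel gains at least $(1/(r+1)-\varepsilon)\,\mathrm{OPT}$.*
3. *One panel suffices in part 1 if $\rho\le\rho_0$, where $\rho_0>0$ depends on the model and on $\varepsilon$.*

*All three statements also hold with sickest-first policies replaced by fixed duration policies with two-interval tables.*

These fractions do not depend on the speed of progression, the success probabilities of treatment or the QoL scores.

### 5.2. Tightness of the guarantee

Fix $r\ge2$ and a large integer $N$. In this subsection, $o(1)$ refers to $N\to\infty$ with $r$ fixed. For $j=1,\dots,r$, set
$$q=N^{-5r},\qquad s_j=N^{5j},\qquad D_j=s_j/q,\qquad\omega_j=N^3s_j .$$
The disease has $r$ *stages*. Stage $j$ consists of a stable state $a_j$ and a worse state $w_j$, in the order $a_1<w_1<\dots<a_r<w_r=K$. Progression leaves the state unchanged except for the moves in Table 1.

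**Table 1. Progression probabilities**

| Move | Probability |
|---|---|
| $a_j\to w_j$, for $j<r$ | $N/D_j$ |
| $a_j\to a_{j+1}$, for $j<r$ | $1/D_j$ |
| $w_j\to a_{j+1}$, for $j<r$ | $1/\omega_j$ |
| $a_r\to w_r$ | $1/s_r$ |

A visit in stage $j$ *cures* the patient with probability $q$, moving her to $a_1$. Otherwise it moves her to $a_j$. The QoL score in stage $j$ is $1/D_j$, except that $w_r$ scores zero.

The matrix $\mathcal Q$ is lower triangular with $r$ distinct rows, and $\mathcal P$ is invertible, so there are exactly $r$ responses. The rows of $\mathcal Q$ are stochastically ordered. So are those of $\mathcal P$, because $1/D_j\le1/\omega_j$. Hence Assumption 1 holds.

For $j<r$, the state $w_j$ is a brief warning that the patient is about to leave stage $j$. Earlier stages have shorter warnings, so it pays to recall *healthier* patients sooner.

**PROPOSITION 3.** *In this model, the table $d^*$ that assigns the interval $Ns_j$ to both states of stage $j$ satisfies $G(d^*)/\ell(d^*)\ge(r-o(1))\,q$.*

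Call a policy *orderly* if it never schedules a returning patient while passing over one in the same panel who has both a strictly worse last diagnosis and a strictly longer wait. Even this weak form of priority is costly.

**PROPOSITION 4.** *In this model, under any orderly policy, a panel with $M$ patients and $C$ slots gains at most $(1+o(1))\,qCT+5rM$. The $o(1)$ term is uniform in $M$, $C$, $T$ and the policy.*

Each stage can contribute about $q$ per visit, and $d^*$ collects all $r$ contributions. An orderly panel collects about one. If it holds few patients beyond stage $j$, those patients contribute little. If it holds many, their priority prevents the frequent visits that stage $j$ needs.

**THEOREM 2.** *For every $r\ge2$ and $\varepsilon>0$, there is a model with $2r$ states, $r$ treatment responses and lower triangular $\mathcal Q$ that satisfies Assumption 1 and has the following property. For every sufficiently small $\rho$, in large systems, every sickest-first policy and every sicker-sooner fixed duration policy gains at most $(1/r+\varepsilon)\,\mathrm{OPT}$. This holds for any number of panels and any admission rule.*

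Thus, when two or more panels are allowed, the worst-case asymptotic ratio of $\mathrm{OPT}$ to the best sickest-first gain is exactly $r$. Over models with at most $K+1$ states, it lies between $\lfloor(K+1)/2\rfloor$ and $K+1$. Moreover, a sicker-sooner table with many intervals has no better worst-case guarantee in terms of $r$ than a table with two.

## 6. Admissions and the myopic policy

Theorem 1 lets the provider limit the number of returning patients. Without that freedom, the guarantee disappears.

**PROPOSITION 5.** *Suppose that all patients belong to one panel and count as returning from Period 1. For every $\varepsilon>0$, there is a three-state model satisfying Assumption 1, with $r=2$, in which every sickest-first policy gains at most $\varepsilon\,\mathrm{OPT}$ when $I\ge2C$ and $T$ is large.*

The myopic heuristic of Deo et al. (2013) ranks patients by the one-period benefit
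$$\Psi(\pi)=\sum_k\pi(k)\phi(\gamma_k)-\phi(\pi\mathcal P).$$
For a fair comparison, we give it the same control of panels and admissions. In each period it may use any number of slots for new patients. It fills the rest, as far as possible, with the returning patients of highest index. The original heuristic is a special case.

**PROPOSITION 6.** *For every $\varepsilon>0$, there are an integer $m$ and a four-state model satisfying Assumption 1, with $r=2$, in which every such myopic policy gains at most $\varepsilon\,\mathrm{OPT}$ when $I=mC$ and $T$ is large. In this model, every visit restores the best state with probability at least $1/2$.*

On these instances, Theorem 1 shows that suitably chosen tables of MCF's form asymptotically secure at least half of the optimal gain.

## 7. Conclusion and future work

We have determined the worst-case price of seeing the sickest first for progressive, monotone diseases in large, initially untreated populations. With control of admissions and two panels, it equals the number of distinct treatment responses. Two recall intervals are enough to attain the same guarantee.

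These are worst-case results. The instances of Theorem 2 use widely separated time scales and very scarce capacity, and they do not predict the loss at any actual clinic. The matrices estimated for MCF also do not satisfy Assumption 1 exactly. For moderate persistent asthma, the probability of being in one of the two best states a month after a visit is about 0.69 after the diagnosis "unchanged" and 0.74 after "worsened". A version of Theorem 1 that tolerates such departures would be useful.

Three further questions remain open. For a single panel at arbitrary capacity, we have shown only that the price lies between $r$ and $r+1$. As a function of the number of states, it is determined only up to a factor of about two. Finally, our guarantee does not cover a small, fixed cohort.

## Appendix

### A. Proofs of theoretical results in Section 5.1

We first record a reduction and introduce the potentials. Let $\Gamma$ be the matrix with rows $\gamma_h$. It governs the successive diagnoses of a patient seen in every period. Let $\tau_k(h)$ be the expected number of steps this chain takes to reach $\{0,\dots,k\}$ from $h$.

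**LEMMA 1.** *In proving Theorem 1, we may assume that $\Gamma$ can reach $0$ from $K$. In that case each $\tau_k$ is finite and nondecreasing, and*
$$\tau_k(h)=0\ \ (h\le k),\qquad\tau_k(h)=1+\gamma_h\tau_k\ \ (h>k).\tag{3}$$

**Proof for Lemma 1**

Let $k_0$ be the best state that $\Gamma$ can reach from $K$. Then $\gamma_{k_0}$ is supported on $\{k_0,\dots,K\}$. So is every $\gamma_{h,n}$ with $h\ge k_0$, because $\gamma_{k_0}\preceq\gamma_{h,n}$. Hence, under any policy, no patient begins a period in a state better than $k_0$.

The model depends on $\mathcal Q$ only through $\Gamma$, so we may delete those states and relabel. This preserves Assumption 1 and does not increase $r$.

The rows of $\Gamma$ are ordered, so chains started in different states can be coupled to remain ordered. This makes $\tau_k$ nondecreasing. It also shows that $0$ can be reached from every state, so $\tau_k$ is finite. Conditioning on the first step gives (3). ∎

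**Proof for Proposition 1**

Let $d$ arise from $(k,L)$, and put $\sigma=\gamma_{k,L}$ and $\pi=\gamma_{h,n}$. Since $n<d(h)$, we have $h\le k$ and $\pi\preceq\pi\mathcal P\preceq\sigma$. Suppose that $\gamma_{h',d(h')}\preceq\pi$.

*Case (a): $h'\le k$.* Then $\gamma_{h',d(h')+1}\preceq\pi\mathcal P\preceq\sigma$, contradicting the maximality in (1).

*Case (b): $h'>k$.* Then $d(h')=1$, so $\gamma_{h'}\preceq\sigma$. This contradicts $\operatorname{lev}(\sigma)=k$. ∎

**Establishing the dual inequalities**

Write $R_h(n)=\sum_{i=1}^n\phi(\gamma_{h,i})$ for the expected QoL over a wait of $n$ periods after diagnosis $h$. For $\mu\ge g>0$, consider the condition
$$R_k(L)-g(L-1)\le\mu\,(1+\gamma_{k,L}\tau_k)\qquad\text{for all admissible }(k,L).\tag{4}$$

We will twice use the following fact. Fix a patient and a policy. Let her visits occur in periods $t_1<\dots<t_m$, with diagnoses $h_1,\dots,h_m$, and set $t_{m+1}=T$. Let $\pi_t$ be her information vector in Period $t$. Then, for any vector $u\ge0$,
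$$\Big|\,\mathbb E\sum_{i=1}^m\big(\pi_{t_{i+1}}u-u(h_i)\big)\Big|\le\max_h u(h).\tag{5}$$
Indeed, when $m\ge1$ the sum equals
$$\pi_Tu-u(h_1)+\sum_{i=2}^m\big(\pi_{t_i}u-u(h_i)\big).$$
The last sum has mean zero. This is because the decision to see her in Period $t$ is based on a history given which her state has distribution $\pi_t$.

**LEMMA 2.** *If (4) fails, then each of the two families contains a table $d$ with $G(d)>\mu\ell(d)+g(1-\ell(d))$.*

**Proof for Lemma 2**

Take a violating pair $(k,L)$ with $L$ minimal. Put $\sigma=\gamma_{k,L}$ and
$$\mu'=\frac{R_k(L)-g(L-1)}{1+\sigma\tau_k}>\mu .$$

We claim that $\phi(\sigma)>g$. If $L=1$, then $\phi(\sigma)=R_k(1)>\mu\ge g$. If $L>1$, then $(k,L-1)$ is admissible and satisfies the inequality in (4). Subtracting gives
$$\phi(\sigma)-g>\mu(\gamma_{k,L}-\gamma_{k,L-1})\tau_k\ge0.$$

So both tables of $(k,L)$ are defined. Let $d$ be either one. We show that, for every $h$,
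$$R_h(d(h))-g(d(h)-1)\ \ge\ \mu'\big(1+\gamma_{h,d(h)}\tau_k-\tau_k(h)\big).\tag{6}$$

*Case (a): $h>k$.* Here $d(h)=1$. The left side is nonnegative, and the right side is zero by (3).

*Case (b): $h\le k$.* Here $L\le d(h)\le d_\sigma(h)$. The first $L$ terms of $R_h(d(h))$ sum to at least $R_k(L)$, and each later term is at least $\phi(\sigma)>g$. The left side is therefore at least $\mu'(1+\sigma\tau_k)$. Since $\gamma_{h,d(h)}\preceq\sigma$ and $\tau_k(h)=0$, (6) follows.

Now sum (6) over the visits of a patient who follows $d$ for $T$ periods, and apply (5). Her last, possibly incomplete, wait contributes a bounded error. Dividing by $T$ and letting $T\to\infty$ gives $G(d)\ge\mu'\ell(d)+g(1-\ell(d))$. The lemma follows because $\mu'>\mu$ and $\ell(d)>0$. ∎

**LEMMA 3.** *If (4) holds and $u=\sum_{k\in\mathcal K}\tau_k$, then for all $h$ and $n\ge1$,*
$$R_h(n)\le r\mu+g(n-1)+\mu\big(\gamma_{h,n}u-u(h)\big).\tag{7}$$

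**Proof for Lemma 3**

Fix $k\in\mathcal K$. The indices $i\le n$ with $\operatorname{lev}(\gamma_{h,i})=k$ are consecutive. Let $L_k$ be their number, and let $V_k$ be the sum of $\phi(\gamma_{h,i})$ over them. We claim that
$$V_k-g(L_k-1)^+\le\mu\big(1+\gamma_{h,n}\tau_k-\tau_k(h)\big).\tag{8}$$

*Case (a): $L_k=0$.* The left side is zero. The right side is nonnegative by (3), because $\gamma_h\preceq\gamma_{h,n}$.

*Case (b): $L_k=L\ge1$.* Then $h\le k$, so $\tau_k(h)=0$. Let $i_0$ be the first of the indices. From $\gamma_k\preceq\gamma_{h,i_0}$ and Assumption 1(ii),
$$\gamma_{k,i}\preceq\gamma_{h,i_0+i-1}\qquad(i=1,\dots,L).$$
This has three consequences. First, $V_k\le R_k(L)$. Second, $(k,L)$ is admissible, since
$$k\le\operatorname{lev}(\gamma_{k,L})\le\operatorname{lev}(\gamma_{h,i_0+L-1})=k.$$
Third, $\gamma_{k,L}\preceq\gamma_{h,n}$, so $\gamma_{k,L}\tau_k\le\gamma_{h,n}\tau_k$. Now (4) gives (8).

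Summing (8) over the $r$ levels and using $\sum_k(L_k-1)^+\le n-1$ proves (7). ∎

**Proof for Proposition 2**

By (2) and Lemma 2, condition (4) holds, so (7) applies. A patient earns nothing until after her first visit. The gain of any policy is therefore the expected sum of $R_h(n)$ over all visits, where $h$ is the diagnosis and $n$ is the time to the patient's next visit or to Period $T$.

Let $v\le CT$ be the expected number of visits. The waits sum to at most $IT$. By (7) and (5), the gain is at most
$$r\mu v+g(IT-v)+\mu\,u(K)\,I.$$
This is nondecreasing in $v$ because $r\mu\ge g$. Setting $v=CT$ and $B=u(K)$ completes the proof. ∎

**Meeting the capacity constraint**

The next lemma is a standard concentration argument, with admissions staggered to level the workload.

**LEMMA 4.** *Take one or two tables $d_j$ and weights $x_j>0$ with $\sum_jx_j\le1$ and $\sum_jx_j\ell(d_j)\le\rho$. Let $\eta\in(0,1/2)$. In large systems, some fixed duration policy with one panel for each table gains at least*
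$$(1-2\eta)\,IT\sum_jx_jG(d_j).$$
*If the tables are reference tables, so does some sickest-first policy with the same panels.*

**Proof for Lemma 4**

Write $\ell_j=\ell(d_j)$. Give panel $j$ exactly $\lfloor x_j\ell_jI\rfloor$ slots. Plan to admit $\lfloor(1-\eta)x_jI\rfloor$ patients to it, at independent dates uniform on $\{1,\dots,W\}$, and to see each of them exactly when due. No other patient is admitted.

First ignore the slot limits. Let $v_j(t)=\ell_jt+O(1)$ be a patient's expected number of visits in the $t$ periods starting with her admission, and set $v_j(t)=0$ for $t\le0$. The probability that she is seen in Period $t$ is
$$\frac{v_j(t)-v_j(t-W)}{W}\le\ell_j+O(1/W).$$
Fix $W$ so that this is at most $(1+\eta)\ell_j$ for every $t$ and $j$.

The demand of panel $j$ in any period is then a sum of at most $I$ independent indicators, with mean at most $(1-\eta^2)x_j\ell_jI$. Such a sum exceeds its mean by $z$ or more with probability at most $e^{-2z^2/I}$ (Hoeffding 1963). So, for some constant $c>0$, the probability that any panel ever exceeds its slots is at most $2Te^{-cI}$.

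Until that happens, the plan is feasible and agrees with a fixed duration policy. For reference tables it is also sickest-first, by Proposition 1 and because a new patient has the sickest possible vector $e_K$. From the first overflow on, continue by due dates to obtain a fixed duration policy, or schedule nobody to obtain a sickest-first policy. In either case, the gain is at least
$$\sum_j\lfloor(1-\eta)x_jI\rfloor\big(G(d_j)T-O(W)\big)-2b_0IT^2e^{-cI}.$$
This gives the claim when $T\ge A$ and $I\ge A\log T$ with $A$ large. ∎

**Proof for Theorem 1**

Apply the reduction of Lemma 1. If then $b_0=0$, every gain is zero and there is nothing to prove. Otherwise $K\ge1$, and $\gamma_0$ has positive mass on state $0$, so $\phi(\gamma_0)>0$. For small $\mu=g$, condition (4) fails at the pair $(\operatorname{lev}(\gamma_0),1)$. By Lemma 2, each family therefore contains a table with $G>0$. Let $\mathcal F$ be either family.

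*Part 1.* For $z\ge0$, define
$$S(z)=\sup\Big\{\sum_jx_jG(d_j):\ d_j\in\mathcal F,\ x_j\ge0,\ \sum_jx_j\le1,\ \sum_jx_j\ell(d_j)\le z\Big\},$$
where the sums are finite. The function $S$ is bounded, concave and nondecreasing, with $S(0)=0$ and $S(\rho)>0$.

Let $\lambda\ge0$ be a supergradient of $S$ at $\rho$, and put $g_0=S(\rho)-\lambda\rho\ge0$. Every $d\in\mathcal F$ satisfies
$$G(d)\le S(\ell(d))\le g_0+\lambda\ell(d).$$
So, for any $\eta>0$, (2) holds with $g=g_0+\eta$ and $\mu=g+\lambda$. Proposition 2 gives
$$\frac{\mathrm{OPT}}{IT}\le r\mu\rho+g(1-\rho)+O(1/T)\le r\,(S(\rho)+\eta)+O(1/T).\tag{9}$$

A linear program with two constraints has an optimal solution with at most two positive variables. Hence $S(\rho)$ can be approached using at most two tables. Lemma 4 and (9), with $\eta$ small, prove part 1.

*Part 2.* Let $H=\sup_{d\in\mathcal F}G(d)\min\{1,\rho/\ell(d)\}>0$. By Lemma 4, one panel can gain arbitrarily close to $H$ per patient and period. For every $d\in\mathcal F$,
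$$G(d)\le H\max\{1,\ell(d)/\rho\}\le(H/\rho)\,\ell(d)+H\,(1-\ell(d)).$$
Proposition 2 with $\mu=H/\rho$ and $g=H$ gives $\mathrm{OPT}/(IT)\le(r+1)H+O(1/T)$.

*Part 3.* Let $\lambda^*=\sup_{d\in\mathcal F}G(d)/\ell(d)$, which is at most $\sum_{n\ge1}\phi(\gamma_{0,n})<\infty$. Then $S(\rho)\le\lambda^*\rho$. Choose $d\in\mathcal F$ with $G(d)/\ell(d)\ge(1-\varepsilon/2)\lambda^*$, and set $\rho_0=\ell(d)$. For $\rho\le\rho_0$, the weight $x=\rho/\ell(d)$ is at most one and satisfies $xG(d)\ge(1-\varepsilon/2)S(\rho)$. Lemma 4 and (9) complete the proof. ∎

### B. Proofs of theoretical results in Section 5.2

**Proof for Proposition 3**

Put $n_j=Ns_j$. For $j<r$, an untreated patient starting in $a_j$ leaves stage $j$ within $n_j$ steps with probability at most
$$\frac{n_j}{D_j}+\frac{n_jN}{D_j}\cdot\frac{n_j}{\omega_j}=(N+1)q=:\alpha .$$
This probability is also at least $1-(1-1/D_j)^{n_j}=(1-o(1))Nq$.

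Under $d^*$, the stages of successive diagnoses form an irreducible Markov chain. Let $\nu$ be its stationary distribution. For $j<r$, consider the transitions across the cut between stages $j$ and $j+1$.

- From stage $j$, the chain moves beyond $j$ with probability $(1+o(1))Nq$. For the upper bound, a cure can only reduce this probability, by monotonicity.
- From a stage $i<j$, it moves beyond $j$ with probability at most $\alpha^2=o(q)$. The patient must leave stage $i$ within $n_i$ steps, and then leave stage $j$ within $n_i\le n_j$ steps of entering it.
- From a stage beyond $j$, it moves to a stage at most $j$ with probability $(1-o(1))q$. A cure is necessary. After a cure, the patient leaves $a_1$ before her next visit with probability at most $n_r(N+1)/D_1=O(N^{-3})$.

Balancing the flows across the cut and dividing by $q$ gives
$$(1+o(1))N\nu_j+o(1)=(1-o(1))\sum_{i>j}\nu_i .$$
Thus $\nu_j=O(1/N)$ for all $j<r$, so $\nu_r=1-o(1)$. Substituting back gives $\nu_j=(1+o(1))/N$ for $j<r$.

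A wait after a diagnosis in stage $j<r$ earns at least $(1-\alpha)n_j/D_j=(1-o(1))Nq$. A wait after a diagnosis in stage $r$ earns at least
$$\frac{1-q}{D_r}\sum_{n=1}^{Ns_r}(1-1/s_r)^n=(1-o(1))q .$$
Averaging with respect to $\nu$, the long-run QoL per visit is at least $(r-o(1))q$. ∎

**Auxiliary bounds for orderly policies**

Fix a panel with $M$ patients and $C\ge1$ slots. A panel without slots gains nothing. At the start of Period $t$, let

- $X_j(t)$ be the number of its patients in stage $j$, not counting state $w_r$;
- $Y_j(t)=X_1(t)+\dots+X_j(t)$;
- $Z_j(t)$ be the number of its returning patients whose last diagnosis was beyond stage $j$.

The panel's gain is $\mathbb E\sum_t\sum_jX_j(t)/D_j$. Put
$$m_j=N^4s_j,\qquad y_j=C(s_1+\dots+s_j)=(1+o(1))Cs_j,\qquad\kappa=2N^4q=o(1).$$

The expected number of cures is at most $qCT$. Patients start in stage $r$, and only a cure lowers the stage. So, for each $j<r$, the expected number of progressions from stage $j$ to stage $j+1$ is also at most $qCT$.

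**LEMMA 5.** *For large $N$, the following hold.*

1. *Under an orderly policy, if $j<r$ and $Z_j(t)\ge Cm_j$, then every patient scheduled in Period $t$ whose last diagnosis was in a stage at most $j$ has waited at least $m_j$ periods.*
2. *Every information vector $\pi$ satisfies $\pi(w_j)\le\kappa\,\pi(a_j)$ for all $j<r$.*
3. *Under any policy, $\mathbb EY_j(t)\le y_j$. Moreover, $\mathbb E[Y_j(t)\mathbf 1_{\mathcal E}]\le y_j\Pr(\mathcal E)+\sqrt{y_j}$ for every event $\mathcal E$.*

**Proof for Lemma 5**

*Part 1.* Let the scheduled patient have waited $n$ periods. Of the patients counted by $Z_j(t)$, at most $Cn$ have waited $n$ periods or fewer. All the others must be scheduled along with her, so they number at most $C-1$. Thus $Cm_j<C(n+1)$, which gives $n\ge m_j$.

*Part 2.* The inequality holds for $e_K$ and for the rows of $\mathcal Q$, which put no mass on $w_j$. It remains to show that $\mathcal P$ preserves it. Put $p=N/D_j$, so that $\kappa/\omega_j=2p$. If $\pi$ satisfies the inequality, then
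$$(\pi\mathcal P)(w_j)\le\big(p+\kappa(1-1/\omega_j)\big)\pi(a_j)=(\kappa-p)\,\pi(a_j),$$
while $(\pi\mathcal P)(a_j)\ge(1-2p)\,\pi(a_j)$. Since $\kappa\le1/2$, we have $\kappa-p\le\kappa(1-2p)$, as required.

*Part 3.* Attach independent random variables to every slot of every period, whether or not it is used. These are a cure indicator $\xi$ with mean $q$, and geometric variables $E_1,\dots,E_r$ on $\{1,2,\dots\}$ with means $D_1,\dots,D_{r-1},s_r$. Define a returning patient's *anchor* as the slot of her latest visit that either cured her or found her in stage $r$. Distinct patients have distinct anchors.

In both states of a stage $i<r$, a progression step leaves the stage with probability at least $1/D_i$. We can therefore construct the process as follows, using the variables of the patient's current anchor. She is forced out of stage $i<r$ at her $E_i$-th step in that stage, if she has not left earlier. She leaves $a_r$ at her $E_r$-th step there. All other moves use independent randomness. Visits that do not change her anchor do not change her stage.

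For each slot, define
$$\Lambda_j=\xi(E_1+\dots+E_j)\quad(j<r),\qquad\Lambda_r=\xi(E_1+\dots+E_{r-1})+E_r .$$
Then $\mathbb E\Lambda_j=s_1+\dots+s_j$. If a patient is counted by $Y_j(t)$ and her anchor lies in Period $t'<t$, then that slot has $\Lambda_j>t-t'$.

Hence $Y_j(t)\le U$, where $U$ counts all slots with this property. The variable $U$ is a sum of independent indicators, and
$$\operatorname{Var}U\le\mathbb EU\le C\sum_{i\ge1}\Pr(\Lambda_j>i)\le y_j.$$
Finally, $\mathbb E[U\mathbf 1_{\mathcal E}]\le\mathbb EU\cdot\Pr(\mathcal E)+\mathbb E|U-\mathbb EU|\le y_j\Pr(\mathcal E)+\sqrt{y_j}$. ∎

**Proof for Proposition 4**

Let $J(t)$ be the least $j<r$ with $Z_j(t)<2Cm_j$, and let $J(t)=r$ if there is none. This variable is determined by the provider's history at the start of Period $t$. We split the QoL earned in each stage $j$ according to how $J(t)$ compares with $j$.

*Case (a): periods with $J(t)=j$.* We have $y_j/D_j=(1+o(1))qC$ and $y_j\ge N^5$. By part 3 of Lemma 5,
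$$\sum_j\frac{\mathbb E[X_j(t)\mathbf 1_{\{J(t)=j\}}]}{D_j}\le\sum_j\frac{y_j}{D_j}\Big(\Pr(J(t)=j)+y_j^{-1/2}\Big)=(1+o(1))\,qC .$$
Over all stages and periods together, this case contributes at most $(1+o(1))qCT$.

*Case (b): periods with $J(t)<j$.* The patients last diagnosed in stage $j$ or beyond number
$$Z_{j-1}(t)\le Z_{J(t)}(t)<2Cm_{j-1}.$$
Those of them who are in stage $j$ earn at most $2Cm_{j-1}/D_j=2qC/N$ in the period.

Every other patient counted by $X_j(t)$ entered stage $j$ by progression and has not been seen since. The expected number of such entries is at most $qCT$. After each entry, the time for which she is so counted is at most her untreated sojourn. Its mean is at most $D_j/N+\omega_j$ if $j<r$, and is $s_r$ if $j=r$. Both are at most $2D_j/N$, so these patients earn at most $2qCT/N$ in total.

For each $j$, this case contributes at most $4qCT/N$.

*Case (c): periods with $J(t)>j$.* Here $j<r$ and $Z_j(t)\ge2Cm_j$. Call a period $t'$ *crowded* if $Z_j(t')\ge Cm_j$. Since $Z_j$ falls by at most $C$ per period, Periods $t+1,\dots,t+m_j$ are all crowded, as far as they lie within the horizon.

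We first count the visits in crowded periods that find state $a_j$. There are two kinds.

- The previous diagnosis was beyond stage $j$. Then the previous visit was a cure, so the expected number of these visits is at most $qCT$.
- The previous diagnosis was in a stage at most $j$. By part 1 of Lemma 5, the patient has waited at least $m_j$ periods. Her stage cannot fall during a wait, so she was counted by $Y_j$ throughout it. Her different waits are disjoint, so the expected number of these visits is at most $Ty_j/m_j\le2CT/N^4$.

By part 2 of Lemma 5, the expected number of visits in crowded periods that find $w_j$ is therefore at most
$$\kappa\,\big(qCT+2CT/N^4\big)\le5qCT.\tag{10}$$

Next, let $F$ be the expected number of moves $a_j\to w_j$ made in periods $t<T$ with $J(t)>j$. Each such move begins a stay in $w_j$. The untreated length of this stay is independent of the past and has mean $\omega_j=m_j/N$. By Markov's inequality, it is at most $m_j$ with probability at least $1/2$.

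A stay with such a length ends by progression to stage $j+1$, by a visit in a crowded period, or at the end of the horizon. Using (10),
$$F/2\le qCT+5qCT+M.\tag{11}$$

A patient who begins a period $t<T$ in $a_j$ moves to $w_j$ with probability at least $(1-q)N/D_j$, whether or not she is seen. Combining this with part 2 of Lemma 5 gives
$$F\ \ge\ \frac{(1-q)N}{1+\kappa}\ \mathbb E\sum_{t<T}\frac{X_j(t)}{D_j}\mathbf 1_{\{J(t)>j\}} .$$
Period $T$ adds at most $M$. By (11), for each $j$ this case contributes at most $2F/N+M\le24qCT/N+5M$.

Adding the three cases, the gain is at most $(1+o(1)+28r/N)\,qCT+5rM$. ∎

**Proof for Theorem 2**

We first check that both kinds of policy are orderly in the model of §5.2. Consider a patient with last diagnosis $h$ and wait $n$, and another with $h'>h$ and $n'>n$.

Under a nonincreasing table, the second patient has a strictly earlier due date. So a sicker-sooner fixed duration policy is orderly.

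Also, $\gamma_{h,n}\preceq\gamma_{h',n}\preceq\gamma_{h',n'}$. The last two vectors differ, because the mass on $a_1$ is positive and falls strictly with the wait. The second patient is thus strictly sicker, so a sickest-first policy is orderly.

Summing Proposition 4 over the panels, any such policy gains at most $(1+o(1))q\rho IT+5rI$.

Now let $\rho\le1/(Ns_r)$, so that $\rho\le\ell(d^*)$. Apply Lemma 4 to $d^*$ with weight $\rho/\ell(d^*)$ and $\eta=1/N$. By Proposition 3, $\mathrm{OPT}\ge(r-o(1))q\rho IT$ in large systems. Taking first $N$ and then $A$ large proves the theorem. ∎

### C. Proofs of theoretical results in Section 6

**Proof for Proposition 5**

Take three states with $b=(1,1,0)$ and deterministic progression $0\to1\to2$. Treatment moves states $0$ and $1$ to $0$. It moves state $2$ to $0$ with probability $q\in(0,1)$, and otherwise has no effect. Then
$$\gamma_0=\gamma_1=e_1,\qquad\gamma_2=qe_1+(1-q)e_2,$$
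so Assumption 1 holds and $r=2$.

In any period, at least $I-C\ge C$ patients were not seen in the previous period. They have information vector $e_2$, which is strictly sicker than that of any patient who was seen. A sickest-first policy therefore schedules only patients in state $2$, and gains at most $qCT$.

Seeing the same $C$ patients in every period gains
$$C\sum_{t=0}^{T-1}\big(1-(1-q)^t\big)\ge C(T-1/q).$$
Choosing $q<\varepsilon$ and $T$ large completes the proof. ∎

**Proof for Proposition 6**

Take four states with $b=(9,9,1,0)$, and let $m\ge2$. Progression moves $0\to1$ and $1\to2$ with probability one, and $2\to3$ with probability $1/m$. Treatment moves states $0$ and $1$ to $0$. It moves states $2$ and $3$ to $0$ or to $2$, each with probability $1/2$. Assumption 1 holds and $r=2$. The index $\Psi$ is linear, with
$$\Psi(e_1)=8,\qquad\Psi(e_2)=4+\frac1{2m},\qquad\Psi(e_3)=5-\frac1{2m}.$$

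A patient seen in the previous period has mass at least $1/2$ on state $1$ and the rest on $\{2,3\}$. Her index is at least $6$. Every other patient's vector is supported on $\{2,3\}$, so her index is below $5$.

Consider the first period in which a panel passes over a returning patient. All of its slots are used in that period. By induction, in every later period all of its slots go to new patients or to patients seen in the period before. Hence a returning patient who is passed over once is never seen again.

The periods immediately after visits contribute at most $9CT$. In all other periods, each patient earns at most $m$ in expectation, during a final untreated stay in state $2$. The myopic gain is thus at most $9CT+mI$.

With $I=mC$, the provider can instead see every patient once every $m$ periods. After her first visit, a patient is then outside state $3$ with probability at least $(1-1/m)^m\ge1/4$ in each period. So $\mathrm{OPT}\ge I(T-m)/4$. The ratio of the two bounds tends to $36/m$ as $T\to\infty$, and choosing $m>36/\varepsilon$ completes the proof. ∎
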